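# Stability of Dynamic Point Processes on Networks Under a Misspecified Influence Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed network, the stability of a Hawkes process does not depend on the shape of its influence function. Online tracking methods let the network move within a convex set, and they assume exponential decay for speed. This paper asks whether a set of networks that is stable under the exponential model stays stable under the true influence function. It may not, even with two actors. We find the exact stability criterion for every bounded influence function, and show that it is the same whether the network follows a fixed plan or reacts to the events. A safety margin of $e=2.718\ldots$ in the edge weights protects against every influence function, and no smaller margin does. No margin is needed precisely when the influence function is geometrically infinitely divisible. This class contains the power laws and excludes the rectangular and delayed exponential functions. Finally, the family of stable sets determines an influence function of finite mean up to the unit of time.

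## I. Introduction

The networks that carry cascades of events often change while the cascades are running:

- **Social networks:** attention moves between contacts and between times of day.
- **Neural networks:** functional connections depend on the task and on recent spikes.
- **Financial networks:** excitation between orders depends on the order book, which the orders alter [6].
- **Epidemiological networks:** contact rates follow weekly and seasonal cycles [11].

Hall and Willett [1] track such systems with a multivariate Hawkes model. All edges share one influence function $h$, and the estimated weight matrix moves within a convex feasible set $\mathcal W$. Their method for learning the network relies on exponential decay, and they study how its predictions hold up when $h$ is wrong. Their guarantees assume bounded activity. We ask whether the boundedness of the rates is itself sensitive to an error in $h$.

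For a fixed network it is not, since only the spectral radius of the integrated kernel matters [3]. For changing networks, the Hawkes results we know of give sufficient conditions, such as a uniform bound below one on the total excitation [4], [5], or conditions for non-explosion under feedback [6]. Volterra equations with randomly switching regimes are studied in [7].

With exponential decay and a deterministic network, the mean rate solves a positive switched linear system. Such a system can be unstable although every matrix in the convex hull is stable [8], [9]. Bacaër and Abdurahman [11] showed that the threshold of a periodically forced epidemic depends on the latency distribution. That is the closest precedent for our question, but it concerns prescribed forcing in particular models. We know of no comparison between influence functions that holds over all networks and all ways of switching.

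We answer three questions:

- (a) Which pairs $(h,\mathcal W)$ keep the rates bounded, even if the network reacts to the events?
- (b) How large a margin makes a conclusion from the exponential model valid for every $h$?
- (c) For which $h$ is it valid with no margin?

The answer to (c) is the class that Kingman [12] found when he characterized the renewal processes that are Cox processes. Its sufficiency is related to the use of convex Lyapunov functions for fractional systems [14]. Its necessity uses squares of polynomials to detect a failure of positivity. This is a classical device from the moment problem, which Petrillo [15] recently used to test whether a point process is Cox.

Section II gives the model and Section III reviews the classical criteria. Section IV introduces the growth rate on which the results rest. Section V states the results and Section VI gives examples. The appendices contain all proofs and a list of notation.

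## II. Problem Formulation

There are $p$ actors, and $N(t)\in\mathbb Z_+^p$ counts their events in $(0,t]$. No two events are simultaneous.

An *influence function* is a bounded Borel probability density $h$ that vanishes on $(-\infty,0]$. We write $\hat h(s)=\int e^{-st}h(t)\,dt$, and $h^{*k}$ denotes the $k$-fold convolution. Because $h$ has unit mass, the weight $W_{ij}$ is the expected number of events of actor $i$ directly triggered by one event of actor $j$. Changing $h$ affects only the timing of these events.

A *feasible set* is a nonempty compact convex set $\mathcal W\subset\mathbb R_+^{p\times p}$. A *dynamic network* is a predictable process $W(t)$ with values in $\mathcal W$. It may depend on past events and on outside randomness. Given baseline rates $\bar\mu\in(0,\infty)^p$, the vector of rates is

$$\mu(t)=\bar\mu+\int_0^t h(t-s)\,W(s)\,dN(s).\tag{1}$$

For exponential $h$, this is the continuous-time form of the dynamical model of [1] with a time-varying matrix. The rate is at most linear in the number of past events, so bounded intervals contain finitely many events.

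Vector and matrix inequalities are entrywise. The norm $\|\cdot\|$ is the maximum norm for vectors and the maximum absolute row sum for matrices. We set $M=\max_{W\in\mathcal W}\|W\|$.

**Definition 1 (Stability).** The set $\mathcal W$ is *stable for $h$* if $\sup_t\mathbb E\|\mu(t)\|<\infty$ for every dynamic network in $\mathcal W$.

**The aim is to decide when $\mathcal W$ is stable for $h$, and what stability for one influence function implies about another.**

## III. Classical Stability Criteria

### A. Static networks

If the network must stay constant, every choice in $\mathcal W$ is stable exactly when

$$\rho_{\rm static}(\mathcal W)\triangleq\max_{W\in\mathcal W}\operatorname{spr}(W)<1,$$

where $\operatorname{spr}$ is the spectral radius.

### B. Switched linear systems

The worst-case growth of $x_{n+1}=A_nx_n$ with $A_n\in\mathcal W$ is the joint spectral radius [10],

$$\rho_{\rm joint}(\mathcal W)\triangleq\lim_{n\to\infty}\ \max_{A_1,\dots,A_n\in\mathcal W}\|A_1\cdots A_n\|^{1/n}.$$

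The limit is also the infimum over $n$. This quantity would govern a cascade if the network could assign a separate matrix to each generation of events.

In continuous time, the maximal Lyapunov exponent of $\dot x=W(t)x$ is

$$\sigma(\mathcal W)\triangleq\limsup_{t\to\infty}\frac1t\log\sup\|x(t)\|.$$

The supremum runs over $\|x(0)\|\le1$ and Borel functions $W(\cdot)$ with values in $\mathcal W$.

## IV. The Growth Rate of a Dynamic Network

In (1), different generations overlap in time and must share the same matrix. The influence function controls how much they overlap.

### A. Definition and basic properties

Let $S_0=0,S_1,S_2,\dots$ be a random walk whose steps have density $h$. A *schedule* is a Borel map $U:[0,\infty)\to\mathcal W$. It describes the network as seen looking back from the present.

**Definition 2 (Growth rate).** Set $a_0=1$ and

$$a_n\triangleq\sup_U\big\|\mathbb E[U(S_1)U(S_2)\cdots U(S_n)]\big\|,\qquad \rho_h(\mathcal W)\triangleq\inf_{n\ge1}a_n^{1/n}.$$

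We write $\rho_{\exp}$ when $h$ is exponential, and omit $\mathcal W$ when it is clear.

**Lemma 1.** *The following hold.*

1. *$a_n^{1/n}\to\rho_h$, and $\rho_{\rm static}\le\rho_h\le\rho_{\rm joint}$.*
2. *For $c>0$, $\rho_h(c\mathcal W)=c\rho_h(\mathcal W)$, and replacing $h(t)$ by $ch(ct)$ leaves each $a_n$ unchanged.*
3. *$\rho_{\exp}(\mathcal W)=\sigma(\mathcal W)$.*

The next lemma treats the three specific influence functions of [1].

**Lemma 2.** *For every feasible set:*

- **Exponential:** $\rho_{\exp}\ge e^{-1}\rho_{\rm joint}$.
- **Rectangular:** *if $h=\mathbf 1_{(0,1)}$, then $\rho_h\ge\frac47\rho_{\rm joint}$.*
- **Delayed exponential:** *if $h_D(t)=e^{-(t-D)}\mathbf 1_{[t>D]}$, then $\rho_{h_D}\to\rho_{\rm joint}$ as $D\to\infty$.*

### B. Comparing two influence functions

A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^rf^{(r)}\ge0$ for all $r\ge0$. A *Bernstein function* is a nonnegative function whose derivative is completely monotone.

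**Lemma 3.** *If $g,h$ are influence functions and $\hat h=\hat g\circ\phi$ for a Bernstein function $\phi$, then $\rho_h\le\rho_g$ on every feasible set.*

To refute such an ordering we must construct a network. The next lemma reduces this task to a scalar inequality.

**Lemma 4.** *Let $g,h$ be influence functions and $c_1,\dots,c_m$ real numbers. Write $G_f=\sum_kc_kf^{*k}$ for $f\in\{g,h\}$. Let $\mathcal A$ be a finite alphabet, let $\psi:\mathcal A^2\to[0,1]$, and let $u:\mathbb R\to\mathcal A$ be Borel with period $L$. Suppose that*

$$\gamma\triangleq\frac1L\int_0^L\!\!\int_0^\infty\psi\big(u(x),u(x+y)\big)G_h(y)\,dy\,dx\ >\ \beta\triangleq\int_0^\infty\max(G_g,0).$$

*Then some convex hull $\mathcal W$ of $|\mathcal A|$ nonnegative matrices has $\rho_h(\mathcal W)>\rho_g(\mathcal W)$.*

The construction uses transfer matrices on a de Bruijn graph. The actors are words of length $m$, which record the network states met during $m$ consecutive generations. The weights reward patterns that the walk with steps $h$ can produce and the walk with steps $g$ cannot.

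## V. Main Results

### A. Influence function known

**Theorem 1 (Stability criterion).** *The set $\mathcal W$ is stable for $h$ if and only if $\rho_h(\mathcal W)<1$. More precisely:*

- *(a) If $\rho_h<1$, then for each $q\ge1$ there is a constant $C$, depending only on $q,h,\mathcal W,\bar\mu$, such that $\sup_t\mathbb E\|\mu(t)\|^q\le C$ for every dynamic network.*
- *(b) If $\rho_h\ge1$, some deterministic network has $\sup_t\mathbb E\|\mu(t)\|=\infty$.*
- *(c) Suppose that $\rho_h>1$, that $h$ has a finite exponential moment, and that $h$ is bounded away from zero on some interval. Then some deterministic periodic network has $\liminf_{t\to\infty}t^{-1}\log\|N(t)\|>0$ almost surely.*

The conditions on $h$ in (c) hold for all three functions in Lemma 2.

Although $\rho_h$ is defined through deterministic schedules, part (a) covers networks that watch the events and try to amplify them. For those networks $W(s)$ and $\mu(s)$ are dependent, and the mean rate satisfies no closed equation. The proof works path by path and uses high moments to control this dependence.

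### B. Influence function unknown

**Theorem 2 (The margin $e$).** *For every $p$, every feasible set and every influence function,*

$$\rho_h(\mathcal W)\le e\,\rho_{\exp}(\mathcal W).$$

*Hence, if $e\mathcal W$ is stable for the exponential function, then $\mathcal W$ is stable for every influence function. For each $c<e$, there are a feasible set and a delayed exponential function $h$ with $\rho_h(\mathcal W)>c\,\rho_{\exp}(\mathcal W)$.*

The margin does not depend on the number of actors or on the assumed decay rate. The sets that show sharpness are $\ell_1$ balls with a prescribed support, which combine two constraints proposed in [1].

An influence function is *geometrically infinitely divisible* if $1/\hat h-1$ is a Bernstein function [12], [13].

**Theorem 3 (When no margin is needed).** *For an influence function $h$, the following are equivalent.*

- *(i) For all $p$, every feasible set that is stable for the exponential function is stable for $h$.*
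- *(ii) The same holds for feasible sets that are line segments between two matrices.*
- *(iii) $h$ is geometrically infinitely divisible.*

Outside this class, two network configurations therefore suffice to invalidate the exponential model. The number of actors they require depends on $h$ and may be large.

The last result shows that no two shapes are interchangeable.

**Theorem 4 (Stability determines the shape).** *Let $g,h$ be influence functions with mean one. Suppose that, for all $p$, every feasible set that is stable for $g$ is stable for $h$. Then $\hat h(s)\ge\hat g(s)$ for all $s>0$. Consequently, two influence functions with finite means have the same stable sets if and only if $h(t)=cg(ct)$ almost everywhere for some $c>0$.*

## VI. Examples

For $p\ge2$, let $\mathcal W_p$ be the set of matrices supported on a directed cycle, with

$$W_{i,i+1}=u_i\ge0\quad(\text{indices modulo }p),\qquad\sum_iu_i\le1.$$

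Every row sum is at most one, and switching on the edges in turn gives products of norm one. Thus $\rho_{\rm joint}(\mathcal W_p)=1$. Also, $\rho_{\rm static}(\mathcal W_p)=\max(\prod_iu_i)^{1/p}=1/p$.

### A. Two actors with a rectangular influence function

For $W\in\mathcal W_2$ we have $x^\top Wx\le\frac12x^\top x$. Hence $\sigma(\mathcal W_2)\le1/2$, and Lemma 1 gives $\rho_{\exp}=1/2$. Lemma 2 gives $\rho_h\ge4/7$ for a rectangular function of any width.

Take $7/4<c<2$. With exponential influence, every dynamic network in $c\mathcal W_2$ has rates with bounded moments of all orders. With rectangular influence, a periodic network in the same set produces exponentially many events almost surely. Both influence functions are non-increasing, so the condition used in [1] for contractive dynamics does not separate them.

### B. Long cycles

Lemma 2 gives $\rho_{\exp}(\mathcal W_p)\ge1/e$, while $\rho_{\rm static}(\mathcal W_p)=1/p$. Thus no constant margin makes the static criterion safe, and Theorem 2 fails with $\rho_{\rm static}$ in place of $\rho_{\exp}$.

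Appendix F shows that $\rho_{\exp}(\mathcal W_p)\to1/e$. The rectangular function alone therefore requires a margin of at least $4e/7\approx1.55$.

### C. Power laws and regular delays

If $h$ is completely monotone, then $\hat h$ is a Stieltjes function, so its reciprocal is a Bernstein function [16, Theorem 7.3]. Since $\hat h(0)=1$, condition (iii) holds. The exponential model is therefore safe for all mixtures of exponentials, including densities proportional to $(1+t/c)^{-\alpha}$ with $\alpha>1$.

If $h$ has mean $m_1$ and finite second moment $m_2$, then $(1/\hat h)''(0+)=2m_1^2-m_2$. Bernstein functions are concave, so (iii) forces the standard deviation to be at least the mean. This fails for the rectangular function, for gamma densities of shape greater than one, and for the delayed exponential with any positive delay.

## VII. Conclusion

Once a network can change, its stability depends on the timing of influence as well as on its strength. The growth rate $\rho_h$ describes this dependence exactly. A stability conclusion drawn from the exponential model holds for every geometrically infinitely divisible influence function, and it holds for all influence functions after the weights are divided by $e$.

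Two questions remain open. We have only located the margin needed for the rectangular function between $4e/7$ and $e$. We also do not know whether the condition of Lemma 3 is necessary for general $g$.

## Appendix A: Proof of Lemma 1

For $A\ge0$ we have $\|A\|=\|A\mathbf 1\|$. Given $S_1,\dots,S_n$, the next $m$ factors are values of the schedule $U(S_n+\cdot)$ along an independent walk. Their expected product maps $\mathbf 1$ to a vector at most $a_m\mathbf 1$. Hence $a_{n+m}\le a_na_m$, and Fekete's lemma gives the limit.

Constant schedules give $\rho_h\ge\rho_{\rm static}$, and convexity of the norm gives $\rho_h\le\rho_{\rm joint}$. Part 2 follows by rescaling the values or the argument of $U$.

For part 3, let $I_0(t)$ be the identity matrix and define

$$I_n(t)=\int_{0<s_1<\dots<s_n<t}U(s_1)\cdots U(s_n)\,ds,\qquad Y_U(t)=\sum_{n\ge0}I_n(t).$$

Then $Y_U(t)$ is the transition matrix over $[0,t]$ of $\dot x(s)=U(t-s)x(s)$. So $\sigma\ge0$ is the exponential growth rate of $\sup_U\|Y_U(t)\|$.

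By part 2, we may use exponential steps of any rate $r>0$. For these steps and any $T>0$,

$$\mathbb E[U(S_1)\cdots U(S_n)]=r^n\int_0^\infty e^{-rt}I_{n-1}(t)U(t)\,dt\ \ge\ r^ne^{-rT}I_n(T).$$

If $r>\sigma$, the equality and $I_{n-1}\le Y_U$ give $a_n\le Cr^n$, so $\rho_{\exp}\le r$. If $r>\rho_{\exp}$, the inequality gives $\|Y_U(T)\|\le e^{rT}\sum_na_nr^{-n}$ with a convergent sum, so $\sigma\le r$. ∎

## Appendix B: Proof of Lemma 2

Take disjoint intervals $B_1,\dots,B_n$ and matrices $A_1,\dots,A_n\in\mathcal W$, and set $U=A_k$ on $B_k$. Since all matrices are nonnegative, maximizing over the $A_k$ gives

$$a_n\ge\mathbb P(S_k\in B_k\text{ for all }k\le n)\,\rho_{\rm joint}^n.\tag{2}$$

*Exponential.* Use rate one and $B_k=(k-1,k]$. The event in (2) occurs if each interval contains exactly one Poisson point. This has probability $e^{-n}$.

*Rectangular.* Let $b=9/14$ and $B_k=[kb,(k+1)b)$. The probability in (2) is $(Q^n1)(0)$, where

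$$(Qf)(x)=\int_0^bh(b+y-x)f(y)\,dy=\int_0^{\min(b,\,x+5/14)}f(y)\,dy,\qquad0\le x<b.$$

Let $f(x)=\min(1,\frac12+\frac74x)$, so that $\int_0^bf=4/7$. For $x\ge2/7$ we get $Qf(x)=4/7$. For $x<2/7$, the omitted part of $[0,b]$ has length $2/7-x$ and $f=1$ there, so $Qf(x)=2/7+x$. Thus $Qf=\frac47f$, and $(Q^n1)(0)\ge\frac12(4/7)^n$.

*Delayed exponential.* The walk $Z_k=S_k-k(D+1)$ has centered steps of variance one, and its law does not depend on $D$. For all large $m$, the central limit theorem and Kolmogorov's inequality show that each of the two events

$$\Big\{\pm Z_m\in[0,\sqrt m],\ \max_{k\le m}|Z_k|\le4\sqrt m\Big\}$$

has probability at least $0.34-1/16>1/4$.

In each successive block of $m$ steps, require the event whose sign points toward the origin. Then $|Z_k|\le\sqrt m$ at the ends of blocks, and $|Z_k|\le5\sqrt m$ throughout. If $D+1>10\sqrt m$, the intervals $B_k=\{s:|s-k(D+1)|\le5\sqrt m\}$ are disjoint. So (2) gives $\rho_{h_D}\ge4^{-1/m}\rho_{\rm joint}$, and $m$ can be arbitrarily large. ∎

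## Appendix C: Proof of Lemma 3

Since $\hat h(0)=1$, we have $\phi(0+)=0$. Hence there is an increasing Lévy process $Z$ with $\mathbb Ee^{-sZ(t)}=e^{-t\phi(s)}$ [16, Chapter 5].

Let $(S_k)$ be an independent walk with steps of density $g$. Then $(Z(S_k))$ has independent increments with Laplace transform $\hat g\circ\phi=\hat h$. For each realization of $Z$, the map $U\circ Z$ is a schedule. Conditioning on $Z$ shows that $a_n$ for $h$ is at most $a_n$ for $g$. ∎

## Appendix D: Proof of Lemma 4

The actors are the words $w=(w_1,\dots,w_m)\in\mathcal A^m$. Fix $\varepsilon>0$. For $a\in\mathcal A$, let row $w$ of the matrix $W_a$ have a single nonzero entry. It lies in column $(w_2,\dots,w_m,a)$ and equals

$$\exp\Big(\varepsilon\sum_{k=1}^mc_k\psi(w_{m+1-k},a)\Big).$$

Let $\mathcal W$ be the convex hull of these matrices.

Given letters $\ell_1,\dots,\ell_n$ with $n\ge m$, put $(\ell_{1-m},\dots,\ell_0)=w$. The sum of row $w$ of $W_{\ell_1}\cdots W_{\ell_n}$ is $e^{\varepsilon F}$, where

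$$F=\sum_{j=1}^n\sum_{k=1}^mc_k\psi(\ell_{j-k},\ell_j).$$

With $C=\sum_k|c_k|$ and $X_i=\sum_kc_k\psi(\ell_i,\ell_{i+k})$, we have

$$|F|\le nC,\qquad\Big|F-\sum_{i=1}^{n-m}X_i\Big|\le mC.\tag{3}$$

*Upper bound for $g$.* The $W_a$ have disjoint supports, so any schedule can be written as $U(s)=\sum_av_a(s)W_a$ with Borel probability weights $v(s)$. Given the walk, draw the letters $\ell_j$ independently with laws $v(S_j)$. The sum of row $w$ of $\mathbb E[U(S_1)\cdots U(S_n)]$ is then $\mathbb Ee^{\varepsilon F}$.

The function $\bar\psi(s,s')=\sum_{a,b}v_a(s)v_b(s')\psi(a,b)$ takes values in $[0,1]$. Therefore

$$\mathbb EX_i=\mathbb E\int_0^\infty\bar\psi(S_i,S_i+y)\,G_g(y)\,dy\le\beta.$$

By (3) and Hoeffding's lemma, $\log\mathbb Ee^{\varepsilon F}\le\varepsilon(n\beta+mC)+\varepsilon^2n^2C^2/2$. Hence

$$\log\rho_g\le\varepsilon\Big(\beta+\frac{mC}n+\frac{\varepsilon nC^2}2\Big).\tag{4}$$

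*Lower bound for $h$.* Draw $x$ uniformly from $[0,L)$ and use the schedule $U(s)=W_{u(x+s)}$, so that $\ell_j=u(x+S_j)$. The variable $x+S_i$ is uniform modulo $L$ and independent of the later steps. Hence $\mathbb EX_i=\gamma$. Averaging over $x$ and applying Jensen's inequality gives

$$a_n\ge\mathbb Ee^{\varepsilon F}\ge\exp\big(\varepsilon((n-m)\gamma-mC)\big).$$

Letting $n\to\infty$ yields $\log\rho_h\ge\varepsilon\gamma$.

Finally, choose $n$ large and then $\varepsilon$ small, so that the bracket in (4) is below $\gamma$. ∎

## Appendix E: Proof of Theorem 1

For a path of the network, define $(Kx)(t)=\int_0^th(t-s)W(s)x(s)\,ds$. Let $\mathbb E_S$ denote expectation over an auxiliary walk with steps of density $h$, with the path held fixed. Then

$$(K^nx)(t)=\mathbb E_S\big[W(t-S_1)\cdots W(t-S_n)\,x(t-S_n);\ S_n\le t\big].\tag{5}$$

The map $s\mapsto W(t-s)$ extends to a schedule. So $K^n\mathbf 1\le a_n\mathbf 1$ on every path.

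### Part (a)

It suffices to treat large $q$. Choose $q\ge2$ with $\rho_h^{q-1}M<1$, so that

$$R\triangleq\sum_{n\ge0}\big(a_n^{q-1}M^n\big)^{1/q}<\infty.$$

For a process $x$, write $[x]_q=\sup_t(\mathbb E\|x(t)\|^q)^{1/q}$.

Let $\tau_r$ be the time of the $r$th event, and let $N^r(t)=N(t\wedge\tau_r)$. The rate of $N^r$ is $\lambda(t)=\mu(t)\mathbf 1_{[t\le\tau_r]}$, which is bounded by a deterministic constant depending on $r$. Define

$$\xi(t)=\int_0^th(t-s)W(s)\big(dN^r(s)-\lambda(s)\,ds\big),\qquad z(t)=\|\bar\mu\|+\|\xi(t)\|.$$

By (1), $\lambda\le z\mathbf 1+K\lambda$. Since $\lambda$ is bounded and $a_n\to0$, iteration gives

$$\lambda\le\sum_{n\ge0}K^n(z\mathbf 1).\tag{6}$$

Let $\pi_i$ be the sum of row $i$ of the matrix product in (5), with $\pi_i=0$ when $S_n>t$. Then $\mathbb E_S\pi_i\le a_n$ and $\pi_i\le M^n$. Hölder's inequality with weight $\pi_i$ gives, on every path,

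$$\|K^n(z\mathbf 1)(t)\|^q\le a_n^{q-1}M^n\,\mathbb E_S\big[z(t-S_n)^q;\ S_n\le t\big].$$

The weights on the right are now deterministic. Taking expectations and using Minkowski's inequality in (6),

$$[\lambda]_q\le R\big(\|\bar\mu\|+[\xi]_q\big).\tag{7}$$

We next use the Burkholder–Rosenthal inequality [17]. For $q\ge2$ and bounded predictable $f$, it states that

$$\mathbb E\Big|\int_0^tf\,(dN^r_j-\lambda_j\,ds)\Big|^q\le C_q\,\mathbb E\Big[\Big(\int_0^tf^2\lambda_j\,ds\Big)^{q/2}+\int_0^t|f|^q\lambda_j\,ds\Big].$$

Fix $t$ and take $f(s)=h(t-s)W_{ij}(s)$. Both $f^2$ and $f^q$ are at most a constant times $h(t-s)$. By Jensen's inequality, the right side is at most a constant times $[\lambda]_q^{q/2}+[\lambda]_q$. Summing over $i$ and $j$ gives

$$[\xi]_q\le C\big(1+[\lambda]_q^{1/2}\big),$$

with $C$ independent of $r$ and of the network. Since $[\lambda]_q<\infty$, inequality (7) now bounds $[\lambda]_q$ uniformly. Let $r\to\infty$ and apply monotone convergence.

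### Part (b)

For a deterministic network, $\mathbb E\mu=\bar\mu+K\,\mathbb E\mu$. Hence

$$\mathbb E\mu\ge(\min_i\bar\mu_i)\,x_W,\qquad x_W\triangleq\sum_{n\ge0}K^n\mathbf 1.$$

Suppose that $x_W(t)\le C\mathbf 1$ for all deterministic networks and all $t$. Then $Kx_W=x_W-\mathbf 1\le(1-1/C)x_W$, and so

$$K^n\mathbf 1\le K^nx_W\le C(1-1/C)^n\mathbf 1.$$

Take $W(s)=U(t-s)$ on $[0,t]$ in (5) and let $t\to\infty$. This gives $a_n\le C(1-1/C)^n$, which contradicts $\rho_h\ge1$.

Hence there are networks $W_k$ and times $t_k$ with $\|x_{W_k}(t_k)\|\ge k$. Let $W$ run the pieces $W_k|_{[0,t_k)}$ one after another. At the end of piece $k$, restrict (5) to walks that stay within that piece. This shows that $x_W$ at that time is at least $x_{W_k}(t_k)$. So $\mathbb E\mu$ is unbounded.

### Part (c)

*Step 1: a loop with large gain.* Here $M\ge\rho_h>1$. By Chernoff's bound, there is $B$ with $M^n\mathbb P(S_n>Bn)\le1$ for all $n$. So for some schedule, some row sum of $\mathbb E[U(S_1)\cdots U(S_n);\,S_n\le Bn]$ is at least $\rho_h^n/2-1$. Define

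$$b_n=\sup_{U,\ i,\ 0\le k\le n}\mathbb E\big[(U(S_1)\cdots U(S_k))_{ii};\ S_k\le Bn\big]\ \ge1.$$

Expand the row sum over sequences of actors. Cut each sequence at the last visit to its first actor, take one step, and repeat. This splits it into at most $p$ closed paths, possibly empty, joined by single steps.

There are at most $p(p(n+1))^p$ choices for the base actors and lengths of these closed paths. For each choice, conditioning on the starting times of the paths, from last to first, bounds the contribution by $M^pb_n^p$. Therefore

$$\rho_h^n/2-1\le p\,(p(n+1))^pM^pb_n^p,$$

and $b_n$ grows exponentially in $n$.

*Step 2: a periodic network.* Choose $c,d,\eta>0$ with $h\ge c$ on $[d,d+2\eta]$. Cover $[0,Bn]$ by consecutive intervals of length $\eta$. There are $O(n^2)$ pairs of such intervals. So for large $n$ there are $U$, $i$, $k\ge1$ and intervals $I,J$ with

$$\mathbb E\big[(U(S_1)\cdots U(S_k))_{ii};\ S_1\in I,\ S_k\in J\big]>\|h\|_\infty/c.$$

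Bounding the density of $S_1$ by $\|h\|_\infty$ gives

$$\nu\triangleq c\int_{s_1\in I,\ s_k\in J}\big(U(s_1)\cdots U(s_k)\big)_{ii}\prod_{l=2}^kh(s_l-s_{l-1})\,ds>1.$$

Set $v=\sup J-\inf I$ and $P=v+d$. Let $W$ have period $P$, with $W(t)=U(\sup J-t)$ on $[0,v]$ and any fixed value in $\mathcal W$ on $(v,P)$.

*Step 3: an embedded branching process.* We use the cluster representation [2]. Baseline events arrive as Poisson processes. An event of actor $j$ at time $s$ independently has children of actor $i'$ at rate $h(t-s)W_{i'j}(s)$.

If $s\in[v-\eta,v]$, its children of actor $i$ in $[P,P+\eta]$ arrive at rate at least $cW_{ij}(s)$. Thin these children to exactly that rate.

Start from an event of actor $i$ placed uniformly in $[0,\eta]$. Count its descendants in generation $k$ that are retained children of this kind. After reversing time, their expected number is $\nu$. Given their number, they are independent and uniform on $[P,P+\eta]$.

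Repeating this in each period gives a Galton–Watson process with mean $\nu>1$ and finite variance. With positive probability, its size after $l$ periods is asymptotic to a positive multiple of $\nu^l$. The intervals $[lP,lP+\eta]$ supply baseline events for infinitely many independent attempts, so almost surely one succeeds. Thus $\liminf t^{-1}\log\|N(t)\|\ge(\log\nu)/P$. ∎

## Appendix F: Proof of Theorem 2

Lemmas 1 and 2 give $\rho_h\le\rho_{\rm joint}\le e\rho_{\exp}$. The statement about stability follows from Theorem 1 and homogeneity.

For sharpness, take the set $\mathcal W_p$ of Section VI and exponential steps of rate one. A schedule has edge weights $u_1(s),\dots,u_p(s)$ with sum at most one. The sum of row $i$ of $\mathbb E[U(S_1)\cdots U(S_p)]$ equals

$$\int_0^\infty e^{-t}\int_{0<s_1<\dots<s_p<t}\ \prod_{k=1}^pu_{i+k-1}(s_k)\,ds\,dt.$$

Each edge appears exactly once in the product. Dropping the ordering and using the inequality of arithmetic and geometric means bounds this by

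$$\int_0^\infty e^{-t}\prod_{j=1}^p\Big(\int_0^tu_j\Big)dt\le\int_0^\infty e^{-t}(t/p)^p\,dt=\frac{p!}{p^p}.$$

Thus $1/e\le\rho_{\exp}(\mathcal W_p)\le(p!)^{1/p}/p\to1/e$.

Given $c<e$, fix $p$ with $c\rho_{\exp}(\mathcal W_p)<1$. By Lemma 2, $\rho_{h_D}(\mathcal W_p)\to\rho_{\rm joint}(\mathcal W_p)=1$, so any sufficiently large $D$ works. ∎

## Appendix G: Proof of Theorem 3

By Theorem 1 and homogeneity, (i) says that $\rho_h\le\rho_{\exp}$ on all feasible sets, and (ii) says the same for segments. Clearly (i) implies (ii).

Put $\phi=1/\hat h-1$ and $g(t)=e^{-t}\mathbf 1_{[t>0]}$, so that $\hat h=\hat g\circ\phi$. Lemma 3 shows that (iii) implies (i). We now assume that (iii) fails and refute (ii).

*Step 1: the coefficients.* The function $\phi$ is positive and smooth on $(0,\infty)$. Such a function is Bernstein if and only if $e^{-t\phi}$ is completely monotone for every $t>0$ [16, Theorem 3.7]. So there are $s>0$ and an integer $r\ge0$ for which

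$$\Delta(t)\triangleq(-\partial_s)^re^{-t\phi(s)}$$

is negative on some interval of positive $t$. The function $\Delta$ is a polynomial in $t$ times $e^{-t\phi(s)}$, so it is bounded on $[0,\infty)$.

Polynomials are dense in $L^2(te^{-t}dt)$, by completeness of the Laguerre polynomials. Approximating the indicator of that interval gives a real polynomial $Q$ with

$$\int_0^\infty tQ(t)^2e^{-t}\Delta(t)\,dt<0.\tag{8}$$

Define $c_k$ by $-tQ(t)^2=\sum_kc_kt^{k-1}/(k-1)!$. Then $c_1=0$, and for $t>0$,

$$G_g(t)=-tQ(t)^2e^{-t}\le0.$$

So $\beta=0$ in Lemma 4.

*Step 2: $G_h$ is positive somewhere.* For all $s'>0$,

$$\int_0^\infty e^{-s'y}G_h(y)\,dy=\sum_kc_k\big(1+\phi(s')\big)^{-k}=\int_0^\infty G_g(t)e^{-t\phi(s')}\,dt.$$

Apply $(-\partial_{s'})^r$ at $s'=s$. By (8),

$$\int_0^\infty y^re^{-sy}G_h(y)\,dy=\int_0^\infty G_g(t)\Delta(t)\,dt>0.$$

Hence $G_h(d)>0$ for some $d>0$. Since $h$ is bounded and integrable, $h^{*k}$ is continuous on $\mathbb R$ for $k\ge2$. As $c_1=0$, the function $G_h$ is continuous and vanishes on $(-\infty,0]$.

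*Step 3: a signal with two values.* Let $E=[0,\eta]\cup[d,d+\eta]$. As $\eta\to0$,

$$\int_E\int_EG_h(x'-x)\,dx'\,dx=\eta^2\big(G_h(d)+o(1)\big).$$

Fix $\eta<d$ for which this integral is positive. Take $\mathcal A=\{0,1\}$ and $\psi(a,b)=ab$. Let $u$ be the indicator of $E+L\mathbb Z$, with $L>d+\eta$.

Then $L\gamma$ differs from the last integral by at most $2\eta\int_{L-d-\eta}^\infty|G_h|$. So $\gamma>0=\beta$ for large $L$, and Lemma 4 gives a segment with $\rho_h>\rho_{\exp}$. ∎

## Appendix H: Proof of Theorem 4

By Theorem 1 and homogeneity, the hypothesis says that $\rho_h\le\rho_g$ on every feasible set.

*Step 1: a scalar inequality.* We claim that for all coefficients $c_1,\dots,c_m$ and all $R>0$,

$$\int_0^RG_h\le\int_0^\infty\max(G_g,0).\tag{9}$$

Choose $\eta>0$ with $R/\eta$ an integer, and an integer $J$ with $L=J\eta>R+2\eta$. Take $\mathcal A=\mathbb Z/J\mathbb Z$ and $u(x)=\lfloor x/\eta\rfloor\bmod J$. Let $\psi(a,b)$ be the indicator that $b-a\in\{0,1,\dots,R/\eta\}$ modulo $J$.

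Then $\psi(u(x),u(x+y))$ equals one for $y\in[0,R]$ and zero for $y\in[R+\eta,L-\eta]$. Hence $\gamma\to\int_0^RG_h$ as $\eta\to0$ and $L\to\infty$. Lemma 4 forces $\gamma\le\beta$, which proves (9).

*Step 2: choosing the coefficients.* Suppose that $\kappa=\hat h(s)/\hat g(s)<1$ for some $s>0$. Fix $\delta\in(0,1/2)$ with $e^{2s\delta}\sqrt\kappa<1$.

The tilted density $g_s(x)=e^{-sx}g(x)/\hat g(s)$ is bounded, has finite variance, and has mean $\theta\in(0,1]$. By the local limit theorem for bounded densities [18, Chapter VII], $\sqrt l\,g_s^{*l}(l\theta+\sqrt l\,y)$ converges uniformly in $y$ to a centered normal density. So there is $c>0$ such that, for all large $l$,

$$g_s^{*l}(x)\ge c/\sqrt l\quad\text{whenever }|x-l\theta|\le\theta.$$

Let $I_k=[k(1-\delta),k(1+\delta)]$ and $\mathcal L_k=\{\lceil x/\theta\rceil:x\in I_k\}$. Every element of $\mathcal L_k$ lies between $k/2$ and a constant times $k$. Choose the coefficients so that, for $f\in\{g,h\}$,

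$$G_f=f^{*k}-ke^{-sk(1-\delta)}\sum_{l\in\mathcal L_k}\hat g(s)^{-l}f^{*l}.$$

*Step 3: the two sides of (9).* We have $\hat g(s)^{-l}g^{*l}(x)=e^{sx}g_s^{*l}(x)$. So on $I_k$, the subtracted term in $G_g$ is at least a positive constant times $\sqrt k$. Since $g^{*k}\le\|g\|_\infty$, we get $G_g\le0$ on $I_k$ for large $k$. The law of large numbers then gives

$$\int_0^\infty\max(G_g,0)\le\int_{\mathbb R\setminus I_k}g^{*k}\to0.$$

Now take $R=k(1+\delta)$. Then $\int_0^Rh^{*k}\to1$, and $\int_0^Rh^{*l}\le e^{sR}\hat h(s)^l$ for every $l$. Therefore

$$\int_0^RG_h\ge1-o(1)-Ck^2e^{2s\delta k}\kappa^{k/2}\to1.$$

This contradicts (9), so $\hat h\ge\hat g$.

If two functions with finite means have the same stable sets, rescale both to have mean one and apply this conclusion in both directions. Their Laplace transforms then agree. The converse is part 2 of Lemma 1. ∎

## Appendix I: Notation Legend

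| Symbol | Meaning |
|---|---|
| $N(t),\ \mu(t),\ \bar\mu$ | Event counts, rates and baseline rates of the $p$ actors |
| $h,\ \hat h,\ h^{*k}$ | Influence function, its Laplace transform, its convolution powers |
| $\mathcal W,\ M$ | Feasible set and its largest row sum |
| $W(t),\ U(s)$ | Dynamic network and deterministic schedule |
| $S_n$ | Random walk whose step density is the influence function |
| $a_n,\ \rho_h$ | Largest mean gain over $n$ generations, and its growth rate |
| $\rho_{\rm static},\ \rho_{\rm joint},\ \sigma$ | Largest spectral radius, joint spectral radius, maximal Lyapunov exponent |
| $K$ | Volterra operator of one network path |
| $G_f$ | The combination $\sum_kc_kf^{*k}$ |
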